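# A CONVEXITY THRESHOLD FOR MATRIX POWER MEANS AND THE CARTAN BARYCENTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein barycenter of $d\times d$ positive definite matrices minimizes a weighted sum of convex functions, one for each data matrix. We ask how many variables are needed to put the variational problem for the matrix power mean of order $p$ in this form, with its optimal value preserved. Arbitrary changes of variables and liftings are allowed. For $\frac12\le|p|\le1$, a Cholesky factor gives $d(d+1)/2$ variables. For each fixed $|p|<\frac12$, we prove that the least number is $\kappa^{\Theta(d)}$ when $d$ is large and the condition number bound $\kappa$ exceeds a suitable power of $d$. The lower bound also holds for constant factor approximation. For the Cartan barycenter ($p=0$), the estimate for exact formulations holds for every $d\ge4$, and on the whole cone no finite number of variables suffices once $d\ge2$.

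*2020 Mathematics Subject Classification.* 90C25, 47A64, 15B48.

*Key words and phrases.* Cartan barycenter, matrix power mean, positive definite matrix, hidden convexity, convex relaxation.

## 1. Introduction

Let $\mathbb P$ be the cone of $d\times d$ real positive definite matrices. For $\mathbb A=(A_1,\dots,A_n)\in\mathbb P^n$ and a positive probability vector $\omega=(w_1,\dots,w_n)$, the *Cartan barycenter*, or Karcher mean, solves the least squares problem

$$\min_{X\in\mathbb P}\sum_{j=1}^n w_j\delta^2(A_j,X),\qquad \delta(A,X)=\|\log(X^{-\frac12}AX^{-\frac12})\|_F. \tag{1}$$

It is the limit $P_0$ of the *power means* $P_p(\omega;\mathbb A)$ of Lim and Pálfia [12]. These are defined for $0<|p|\le1$ by the equation $\sum_jw_j(X^{-1/2}A_jX^{-1/2})^p=I$, and they solve

$$V_p(\omega;\mathbb A)=\min_{X\in\mathbb P}\sum_{j=1}^nw_j\ell_p(A_j,X),\qquad \ell_p(A,X)=\frac2{p^2}\operatorname{tr}(Z^p-I-p\log Z), \tag{2}$$

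where $Z=X^{-1/2}AX^{-1/2}$. We set $\ell_0=\delta^2$.

If $\delta$ in (1) is replaced by the Wasserstein distance, the objective becomes strictly convex in the ordinary sense [4]. Kum and Yun [11] used this to solve the $n$-coupling problem by gradient projection. In closing, they noted the scarcity of global methods for the Cartan barycenter. They also anticipated a wider class of matrix functions $F$ leading to convex problems with summands $\operatorname{tr}F(A_j,X)$.

Dimension-free rates are now known for the Wasserstein problem [1, 2], and Sra [16] has studied a family of convex barycenter problems that contains it. Problem (1) can be solved by Riemannian methods [19] or by majorization [20]. Negative curvature obstructs acceleration for general geodesically convex functions [6, 10], but those oracle bounds do not decide whether (1) becomes an ordinary convex problem in other variables.

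The purpose of this paper is to answer that question for the family (2). We consider arbitrary convex functions $g_A$ on $\mathbb R^k$, one for each matrix $A$, such that

$$V_p(\omega;\mathbb A)\le\inf_{u\in\mathbb R^k}\sum_{j=1}^nw_jg_{A_j}(u)\le\alpha V_p(\omega;\mathbb A) \tag{3}$$

for all $n$, all weights and all data in the Löwner interval $\mathcal D_\kappa=[\kappa^{-1/2}I,\kappa^{1/2}I]$. The answer changes at $|p|=\frac12$, where $\ell_p$ involves the same function $\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$ as the Wasserstein distance.

For $\frac12\le|p|\le1$, we can take $\alpha=1$ and $k=d(d+1)/2$ (Theorem 2.2). For $\theta=1-2|p|>0$, our main result (Theorem 4.1) is that (3) forces

$$k\ge\kappa^{c\theta^2d/\alpha}\qquad\text{whenever } d\ge C\alpha/\theta^2\ \text{ and }\ \kappa\ge d^{C/\theta},$$

where $c,C>0$ are absolute constants. Conversely, $\kappa^{126d}$ variables suffice for $\alpha=1$ whenever $\kappa\ge d\ge2$ (Theorem 5.2). Thus the exponent has the correct order for fixed $p$ and $\alpha$. For the Cartan barycenter, an exponential lower bound holds even if only the minimizer is preserved, provided that it is encoded by a fixed map under a $C^1$ assumption (Theorem 6.2).

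These bounds concern the number of variables in programs of the form (3). They are not running time bounds, and they do not cover constraints that couple several data matrices.

The question is analogous to that of extended formulations [18]. The closest notions we know are the convex calibration dimension [13] and the embedding dimension [8] of a discrete loss. We know of no earlier bounds of this kind for matrix means. Our lower bound adapts the generalized discrepancy method of communication complexity (see [14]) to the task of distinguishing matrices of low and high rank, which was studied over finite fields in [15].

Section 2 reviews the power means and treats $|p|\ge\frac12$. In Section 3 we derive a small space of separating functions from (3) and prove a Fourier estimate for such spaces. Sections 4 and 5 contain the lower and upper bounds. Section 6 gives further results on the Cartan barycenter, and Section 7 lists open questions.

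## 2. Power means and convex formulations

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|\cdot\|$ for the operator norm and $\sigma_i$ for singular values. Put

$$\phi_p(x)=2x^2\int_0^1(1-s)e^{pxs}\,ds. \tag{4}$$

Then $\phi_0(x)=x^2$ and $\phi_p(x)=2(e^{px}-1-px)/p^2$ for $p\ne0$. Hence $\ell_p(A,X)=\operatorname{tr}\phi_p(\log(X^{-1/2}AX^{-1/2}))\ge0$. This loss is invariant under simultaneous congruence, and $\ell_p(A,X)=\ell_{-p}(A^{-1},X^{-1})$. For invertible $G_1,G_2$,

$$\ell_{-q}(G_1^TG_1,G_2^TG_2)=\sum_i\phi_q\big(2\log\sigma_i(G_2G_1^{-1})\big). \tag{5}$$

We use two facts from [12]. For $|p|\le1$, the mean $Y=P_p(\omega;\mathbb A)$ is the unique positive definite solution of

$$\sum_jw_j\phi_p'\big(\log(Y^{-\frac12}A_jY^{-\frac12})\big)=0, \tag{6}$$

and it lies in $\mathcal D_\kappa$ if all the $A_j$ do.

**Lemma 2.1.** *Let $|p|\le1$ and $A,X,Y\in\mathcal D_\kappa$. Put $H=\log(Y^{-1/2}AY^{-1/2})$ and $K=\log(Y^{-1/2}XY^{-1/2})$. Then*

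$$\ell_p(A,X)\ge\ell_p(A,Y)-\langle\phi_p'(H),K\rangle+\kappa^{-1}\delta^2(X,Y).$$

*Proof.* By the log-majorization form of the Golden–Thompson inequality [3], the eigenvalues of $H-K$ are majorized by the logarithms of the eigenvalues of $e^{-K}e^H$. The latter matrix is similar to $X^{-1}A$. So $H-K$ has spectrum in $[-\log\kappa,\log\kappa]$, as does $H$, and $\ell_p(A,X)\ge\operatorname{tr}\phi_p(H-K)$. On this interval $\psi(x)=\phi_p(x)-x^2/\kappa$ is convex. Klein's inequality $\operatorname{tr}\psi(H-K)\ge\operatorname{tr}\psi(H)-\langle\psi'(H),K\rangle$ gives the claim. □

Together with (6), the lemma shows that $P_p(\omega;\mathbb A)$ is the unique minimizer in (2). For two matrices, set

$$\Gamma(A,B)=\min_X\,[\ell_p(A,X)+\ell_p(B,X)].$$

If $p=-q$ and $A^{-1}B$ has eigenvalues $e^{\beta_i}$, then

$$\Gamma(A,B)=\sum_i\min_{x\in\mathbb R}\,[\phi_q(x)+\phi_q(x-\beta_i)]. \tag{7}$$

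Indeed, we may assume that $A=I$ and $B$ is diagonal. The unique minimizer is then invariant under conjugation by diagonal sign matrices, so it is diagonal. For $p=0$ we get $\Gamma=\frac12\delta^2$.

**Definition.** Let $\mathcal S\subset\mathbb P$ and $\alpha\ge1$. A *convex $\alpha$-formulation* of $P_p$ on $\mathcal S$ in $k$ variables is a family of convex functions $g_A:\mathbb R^k\to\mathbb R\cup\{+\infty\}$, $A\in\mathcal S$, satisfying (3) for all $n$, $\omega$ and $\mathbb A\in\mathcal S^n$. It is *exact* if $\alpha=1$. We denote by $k_p(d,\kappa)$ the least number of variables of an exact formulation on $\mathcal D_\kappa$.

No regularity in $A$ is assumed, and $g_A$ need not be efficiently computable. Convex constraints are included through the value $+\infty$. Variables that occur in only one summand are not counted, because partial minimization preserves convexity. A relaxation whose value lies between $V_p/\alpha$ and $V_p$ is covered by rescaling.

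The case $|p|\ge\frac12$ follows from the Cholesky parametrization, a device familiar from Gaussian variational inference [5].

**Theorem 2.2.** *If $\frac12\le|p|\le1$, then $P_p$ has an exact convex formulation on $\mathbb P$ in $d(d+1)/2$ variables.*

*Proof.* By inversion we may assume $p=-q<0$. Write $X=G^TG$, with $G$ upper triangular and $G_{ii}>0$. By (5),

$$\frac{q^2}2\ell_p(A,X)=\|GA^{-\frac12}\|_{2q}^{2q}-2q\sum_i\log G_{ii}+q\log\det A-d.$$

Since $2q\ge1$, the Schatten functional $\|\cdot\|_{2q}$ is a norm, and the right side is convex in $G$. □

For data in $\mathcal D_\kappa$, the optimal $G$ lies in the box $|G_{ij}|\le\kappa^{1/4}$, $G_{ii}\ge\kappa^{-1/4}$, on which the objective is smooth. Gradient projection and its accelerated version therefore apply, and the projection is entrywise clipping.

## 3. Separating functions

In the next two lemmas, $(g_A)$ is a convex $\alpha$-formulation of $P_p$ on $\mathcal S$ in $k$ variables. Taking $n=1$ and $n=2$ in (3) gives

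$$g_A\ge0,\qquad g_A+g_B\ge\Gamma(A,B). \tag{8}$$

**Lemma 3.1.** *Let $\mathcal N\subset\mathcal S$ be finite and $\eta>0$. For each $X\in\mathcal N$ there is $u_X\in\mathbb R^k$ with $g_A(u_X)\le\alpha\ell_p(A,X)+\eta$ for all $A\in\mathcal N$.*

*Proof.* Let $\mathcal Y$ be the set of $y\in\mathbb R^{\mathcal N}$ for which some $u$ satisfies $g_A(u)\le y_A$ for all $A\in\mathcal N$. This set is nonempty, convex, upward closed and contained in the nonnegative orthant. It suffices to show that $y^0=(\alpha\ell_p(A,X))_A$ lies in its closure.

Otherwise some nonzero $w\ge0$ satisfies $\inf_{y\in\mathcal Y}\langle w,y\rangle>\langle w,y^0\rangle$. This remains true after a small positive constant is added to each $w_A$, so we may take $w$ to be a positive probability vector. Then

$$\inf_u\sum_Aw_Ag_A(u)>\alpha\sum_Aw_A\ell_p(A,X),$$

which contradicts (3). □

**Lemma 3.2.** *Let $\mathcal S=\mathcal D_\kappa$. There is a space of bounded Borel functions on $\mathcal D_\kappa$, of dimension at most $k+1$, which contains for all $A,B\in\mathcal D_\kappa$ a function $F_{A,B}$ with*

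$$\Gamma(A,B)-\alpha\ell_p(B,X)-1\le F_{A,B}(X)\le\alpha\ell_p(A,X)+1\qquad(X\in\mathcal D_\kappa).$$

*The choice of $F_{A,B}$ is Borel in $(A,B)$.*

*Proof.* Take a finite $\mathcal N\subset\mathcal D_\kappa$ and the points $u_X$ of Lemma 3.1 with $\eta=\frac12$. We claim that for $A,B\in\mathcal N$ there is an affine function $l_{A,B}$ on $\mathbb R^k$ with

$$\Gamma(A,B)-g_B(u_X)\le l_{A,B}(u_X)\le g_A(u_X)\qquad(X\in\mathcal N).$$

If not, Farkas' lemma gives probability vectors $a,b$ on $\mathcal N$ such that

$$\sum a_Xu_X=\sum b_Xu_X,\qquad\sum a_Xg_A(u_X)+\sum b_Xg_B(u_X)<\Gamma(A,B).$$

Jensen's inequality then contradicts (8).

Let $\pi:\mathcal D_\kappa\to\mathcal N$ be a Borel nearest point map. Use the space of functions $X\mapsto l(u_{\pi X})$ with $l$ affine, and put $F_{A,B}(X)=l_{\pi A,\pi B}(u_{\pi X})$. Since $\ell_p$ and $\Gamma$ are uniformly continuous on $\mathcal D_\kappa^2$, the required inequalities hold when $\mathcal N$ is a fine enough net. □

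The next lemma limits the ability of a small function space to detect a shift in the presence of noise. We write $\widehat\mu(\Xi)=\int e^{i\langle\Xi,R\rangle}d\mu(R)$.

**Lemma 3.3.** *Let $Q$ be a cube in a Euclidean space. Let $\mathcal E$ be a space of bounded Borel functions vanishing off $Q$, with $\dim\mathcal E\le k+1$. Assume the following.*

- *A random parameter $\zeta$ determines a vector $T=T_\zeta$ and the conditional law $\mu_\zeta$ of a random vector $R$.*
- *The vector $M$ is uniform on $Q$ and independent of $(\zeta,R)$.*
- *The function $F\in\mathcal E$ is a measurable function of $(M,\zeta)$, and $\sup|F|\le b$.*
- *For some $0<\epsilon\le1$, we have $\mathbb E|\widehat\mu_\zeta(\Xi)|^2\le\lambda$ for every $\Xi$ with $\sup_\zeta|\langle T_\zeta,\Xi\rangle|>\epsilon$.*

*Then, with an absolute constant $C_0$,*

$$\mathbb E[F(M+R+T)-F(M+R)]\le C_0\epsilon^2\,\mathbb E\int_{\mathbb R}\frac{|F(M+R+sT)|}{(1+\epsilon|s|)^3}\,ds+C_0b\sqrt{(k+1)\lambda}. \tag{9}$$

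*Proof.* Fix a real Schwartz function $\chi$ on $\mathbb R$ with $\widehat\chi=1$ on $[-1,1]$, and put $\chi_\epsilon(s)=\epsilon\chi(\epsilon s)$. Let $\nu$ be the unit mass at $1$ minus the unit mass at $0$. The left side of (9) equals $\mathbb E\int F(M+R+sT)\,d\nu(s)$.

Write $\nu=\nu*\chi_\epsilon+\nu'$. The density of the first summand satisfies

$$|\chi_\epsilon(s-1)-\chi_\epsilon(s)|\le C_0\epsilon^2(1+\epsilon|s|)^{-3},$$

which gives the first term in (9). The function $\widehat{\nu'}$ is bounded by $C_0$ and vanishes on $[-\epsilon,\epsilon]$. Define

$$(K_\zeta f)(M)=\iint f(M+R+sT_\zeta)\,d\mu_\zeta(R)\,d\nu'(s).$$

This operator has Fourier multiplier $\widehat\mu_\zeta(\Xi)\widehat{\nu'}(\langle T_\zeta,\Xi\rangle)$. Normalize Lebesgue measure so that $Q$ has mass one. Plancherel's theorem gives $\mathbb E\|K_\zeta f\|_2^2\le C_0^2\lambda\|f\|_2^2$ for each fixed $f$.

Let $(e_i)$ be an orthonormal basis of $\mathcal E$ in $L^2$. The null functions in $\mathcal E$ vanish outside a common null set, so they can be ignored. Since $\|F\|_2\le b$, the Cauchy–Schwarz inequality yields

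$$|(K_\zeta F)(M)|^2\le b^2\sum_i|(K_\zeta e_i)(M)|^2$$

almost surely. The right side has expectation at most $C_0^2b^2(k+1)\lambda$, which gives the second term in (9). □

## 4. Lower bounds below the threshold

For $M\in\mathbb R^{m\times m}$ with $2m\le d$, put

$$U_M=\begin{pmatrix}I&M\\0&I\end{pmatrix},\qquad X_M=U_M^TU_M.$$

Matrices of size $2m$ are regarded as elements of $\mathbb P$ by adjoining an identity block. We have $U_MU_{M'}=U_{M+M'}$, and the singular values of $U_M$ are $\exp(\pm\operatorname{arsinh}(\sigma_i(M)/2))$. Note that $\operatorname{arsinh}(t/2)\ge\log t$.

Suppose that $X_{M'}\in\mathcal D_\kappa$ for all $M'$ in a cube $Q$. Given $A,B\in\mathcal D_\kappa$, set $F(M')=F_{A,B}(X_{M'})$ on $Q$ and $F=0$ elsewhere. These functions lie in one space of dimension at most $k+1$. Since $\ell_p\ge0$, Lemma 3.2 gives, for every $M'$,

$$\Gamma(A,B)1_Q(M')-\alpha\ell_p(B,X_{M'})-1\le F(M')\le\alpha\ell_p(A,X_{M'})+1. \tag{10}$$

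We shall take $R$ of large norm and low rank, and $T$ of smaller norm and high rank. The loss is more sensitive to $T$ than to $R$, so $F$ must detect the shift by $T$. Lemma 3.3 shows that this requires a large $k$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $|p|<\frac12$, $\theta=1-2|p|$, $\alpha\ge1$, $d\ge C\alpha/\theta^2$ and $\kappa\ge d^{C/\theta}$. Then every convex $\alpha$-formulation of $P_p$ on $\mathcal D_\kappa$ has at least $\kappa^{c\theta^2d/\alpha}$ variables.*

*Proof.* By inversion we may assume $p=-q\le0$. Write $\ell=\ell_{-q}$ and $\phi=\phi_q$. The function $\phi$ is convex with its minimum at $0$, and (4) gives

$$\phi(-|x|)\le\phi(x)\le x^2\max\{1,e^{qx}\},\qquad\phi(-L|x|)\le L^2\phi(-|x|)\quad(L\ge1). \tag{11}$$

Set

$$m=\Big\lfloor\frac d2\Big\rfloor,\quad\rho=\Big\lfloor\frac{\theta^2d}{8000\alpha}\Big\rfloor,\quad h=\kappa^{1/20},\quad t=h^{\theta/2},\quad\epsilon=\frac th,\quad\gamma=\phi(-\log t).$$

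For $C$ large we have $\rho\ge100$, $t\ge d^3$, $h\ge t^2$ and $\gamma\ge\phi_{1/2}(-\log t)\ge4\ge\phi(\log4)$.

*Step 1: a random pair of data matrices.* Let $M$ be uniform on $Q=[-h^4,h^4]^{m\times m}$. Let $x_i,y_i$, $1\le i\le\rho$, be uniform on $[-1,1]^m$, with all these variables independent. Put $\zeta=(x_1,\dots,x_\rho)$, and let $\Pi$ be the orthogonal projection onto $\{x_1,\dots,x_\rho\}^\perp$. Define

$$R=h^3\sum_{i=1}^\rho y_ix_i^T,\qquad T=t\Pi,\qquad\Theta=I\oplus\big(\Pi+h^4(I-\Pi)\big),$$

$$A=U_M^T\Theta^2U_M,\qquad B=U_{M+T}^T\Theta^2U_{M+T}.$$

The matrices $\Theta U_M$, $\Theta U_{M+T}$ and $U_{M'}$ with $M'\in Q$ have norm at most $h^5$, and so do their inverses. Hence $A,B,X_{M'}\in\mathcal D_\kappa$. Let $F$ be as in (10). It depends only on $(M,\zeta)$.

Since $R\Pi=0$,

$$W_s:=U_{R+sT}\Theta^{-1}=\begin{pmatrix}I&h^{-4}R+st\Pi\\0&\Pi+h^{-4}(I-\Pi)\end{pmatrix}.$$

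By (5),

$$\ell(A,X_{M+R+sT})=\ell(B,X_{M+R+(s+1)T})=\sum_i\phi(2\log\sigma_i(W_s)). \tag{12}$$

From $\|R\|\le h^4$ we also get

$$\|W_s\|\le2+|s|t,\qquad\|W_s^{-1}\|\le2h^4+|s|t. \tag{13}$$

*Step 2: the left side of (9).* The matrix $W_0-I$ has rank at most $\rho$, so at most $2\rho$ singular values of $W_0$ differ from $1$. By (13),

$$-\frac{20}\theta\log t=-10\log h\le2\log\sigma_i(W_0)\le\log4.$$

Thus, by (11), the sum in (12) is at most $800\rho\gamma/\theta^2$ when $s=0$.

Next, $\Theta U_T\Theta^{-1}=U_T$, so $A^{-1}B$ has the eigenvalues of $X_T$. At least $2(m-\rho)$ of the numbers $\beta_i$ in (7) therefore satisfy $|\beta_i|\ge2\log t$. For such $i$ and any $x$, one of $|x|$ and $|x-\beta_i|$ is at least $\log t$. By (7) and (11), $\Gamma(A,B)\ge2(m-\rho)\gamma$.

Finally, the probability that $M+R+T\notin Q$ is at most $m^2(\rho h^3+t)/(2h^4)\le\frac12$. It follows from (10) that

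$$\mathbb E[F(M+R+T)-F(M+R)]\ge(m-\rho)\gamma-\frac{1600\alpha\rho\gamma}{\theta^2}-2\ge\frac{d\gamma}4\ge d. \tag{14}$$

*Step 3: the first term on the right of (9).* Put $v=1+\epsilon|s|$. By (13), the singular values of $W_s$ and $W_{s-1}$ lie in $[(h^5v)^{-1},hv]$. By (10)–(12),

$$|F(M+R+sT)|\le1+4\alpha d\,(hv)^{2q}\log^2(h^5v)\le C_1\alpha d\,h^{2q}v^{3/2}\log^2h,$$

with $C_1$ absolute. We have $\epsilon^2\int v^{-3/2}ds=4\epsilon$ and $\epsilon h^{2q}=th^{-\theta}=1/t$. This gain is where $q<\frac12$ is essential. The first term is therefore at most

$$16C_0C_1\,\frac{\alpha d}{\theta^2}\,\frac{\log^2t}t\le\frac d2, \tag{15}$$

because $\alpha/\theta^2\le d$, $t\ge d^3$ and $d\ge C$.

*Step 4: the second term.* Suppose $|\langle T_\zeta,\Xi\rangle|>\epsilon$ for some $\zeta$. Then some entry of $\Xi$ satisfies $|\Xi_{jl}|\ge\epsilon/(tm^2)=1/(hm^2)$. With $\operatorname{sinc}z=(\sin z)/z$, averaging over the $y_i$ gives

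$$|\widehat\mu_\zeta(\Xi)|\le\prod_{i=1}^\rho\big|\operatorname{sinc}\big(h^3(\Xi x_i)_j\big)\big|.$$

The variables $h^3(\Xi x_i)_j$ are independent, and their densities are bounded by $1/(2h^3|\Xi_{jl}|)$. Since $\int\operatorname{sinc}^2=\pi$,

$$\mathbb E|\widehat\mu_\zeta(\Xi)|^2\le\Big(\frac{\pi m^2}{2h^2}\Big)^\rho\le h^{-\rho}.$$

So we may take $\lambda=h^{-\rho}$. On $\mathcal D_\kappa^2$ we have $\ell\le d\kappa^{1/2}\log^2\kappa$, so we may take $b=\kappa$.

Now (9), (14) and (15) give $d/2\le C_0\kappa\sqrt{(k+1)h^{-\rho}}$. For $C\ge2C_0$ this implies $k+1\ge\kappa^{\rho/20-2}$, and hence $k\ge\kappa^{\rho/40}$. Since $\rho\ge\theta^2d/(16000\alpha)$, the theorem follows. □

In particular, fix $|p|<\frac12$ and let $\kappa\ge d^{C/\theta}$. A formulation with at most $d^a$ variables, $a\ge1$, must then have $\alpha=\Omega(d/a)$.

For exact formulations of the Cartan barycenter, a power of $\kappa$ is needed already in dimension four.

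**Theorem 4.2.** *There is an absolute $\kappa_0$ such that $k_0(d,\kappa)\ge\kappa^{1/170}$ for all $d\ge4$ and $\kappa\ge\kappa_0$.*

*Proof.* Take $m=2$, $t=\kappa^{1/34}$, $\epsilon=t^{-1/4}$ and $Q=[-t^3,t^3]^{2\times2}$. Let $M$ be uniform on $Q$, let $a$ be uniform on $[-t^2,t^2]$, and let $O_1,O_2$ be uniform rotations of the plane, all independent. Put $\zeta=(O_1,O_2)$ and

$$R=O_1\operatorname{diag}(a,0)O_2^T,\qquad T=O_1\operatorname{diag}(0,t)O_2^T.$$

Then $X_{M+R+sT}=G^T(X_a\oplus X_{st})G$, where $X_a,X_{st}$ are $2\times2$ and $G=OU_M$ for an orthogonal $O$ depending only on $\zeta$. Choose

$$A=G^T(I\oplus X_t^{-4})G,\qquad B=G^T(I\oplus X_t^5)G.$$

For large $t$ we have $(1+t)^{10}(1+2t^3)^2\le t^{17}$. So $A$, $B$ and all $X_{M'}$ with $M'\in Q$ lie in $\mathcal D_\kappa$.

Let $r=\delta(I,X_t)=\sqrt8\operatorname{arsinh}(t/2)$. Then $\delta(I,X_a)\le2r$, and

$$\Gamma(A,B)=\tfrac{81}2r^2,\qquad\delta^2(A,X_{M+R})=\delta^2(B,X_{M+R+T})\le20r^2.$$

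The event $M+R+T\notin Q$ has probability $O(1/t)$. By (10), the left side of (9) is at least $r^2/4$ for large $t$. We may take $b=1+4\log^2\kappa=O(r^2)$.

If $\sup_\zeta|\langle T_\zeta,\Xi\rangle|>\epsilon$, then $\|\Xi\|>\epsilon/t$. We have $\widehat\mu_\zeta(\Xi)=\operatorname{sinc}(t^2y^T\Xi x)$, where $y,x$ are the first columns of $O_1,O_2$. The component of a uniform unit vector in a fixed direction has modulus below $\epsilon$ with probability at most $\epsilon$. Thus, outside an event of probability $2\epsilon$, we have $|y^T\Xi x|\ge\epsilon^2\|\Xi\|$ and $|\widehat\mu_\zeta(\Xi)|\le\epsilon$. So $\lambda=3\epsilon$ is admissible.

Now (9) gives $1=O(\epsilon+\sqrt{(k+1)\epsilon})$, and hence $k\ge t^{1/5}$ for large $t$. □

## 5. A matching convex formulation

A grid on $\mathcal D_\kappa$ would lead to an exponent of order $d^2$. We obtain the order $d$ by writing a reciprocal determinant as a Gaussian integral over $\mathbb R^{2d}$.

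**Lemma 5.1.** *Let $\kappa\ge d\ge2$. There is a continuous map $u:\mathcal D_\kappa\to\mathbb R^k$, with $k\le\kappa^{126d}$ and with the entries of $X$ among the coordinates of $u(X)$, that has the following property. For each $Y\in\mathcal D_\kappa$ there is a linear map $L_Y$ such that*

$$\|L_Yu(X)-\log(Y^{-\frac12}XY^{-\frac12})\|_F\le\frac{\delta^2(X,Y)}{4\kappa^3}\qquad(X\in\mathcal D_\kappa).$$

*Proof.* After scaling, we work on $[I,\kappa I]$. Let $N=\lceil8\kappa^6\rceil\le\kappa^{10}$ and $\mathcal Z=N^{-5}\mathbb Z^{2d}\cap[-N,N)^{2d}$. Put

$$q_W(z)=z^T(W\oplus W)z,\qquad\vartheta(W)=\pi^{-d}N^{-10d}\sum_{z\in\mathcal Z}e^{-q_W(z)}.$$

Suppose $I\le W\le N\kappa I$. By Chebyshev's inequality, the probability density $\pi^{-d}(\det W)e^{-q_W}$ has mass at most $d/N^2\le1/(8N)$ outside $[-N,N)^{2d}$. On each grid cell, $q_W$ varies by at most $4d\kappa N^{-3}\le N^{-2}$. Hence

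$$|\vartheta(W)\det W-1|\le1/N. \tag{16}$$

Let the coordinates of $u(X)$ be all products of three factors: a monomial of degree at most two in the entries of $X$, a minor of $X$ (the empty minor being $1$), and $e^{-q_X(z)}$ for some $z\in\mathcal Z$. There are at most $d^44^d(2N^6)^{2d}\le\kappa^{126d}$ such products. They include the constant $1$ and the entries of $X$.

Fix $Y$ and put $\Delta=Y^{-1/2}XY^{-1/2}-I$. Then $\|\Delta\|_F\le\kappa\delta(X,Y)$ and

$$\log(I+\Delta)=\Delta-\Delta\Psi\Delta,\qquad\Psi=\int_0^1s(I+s\Delta)^{-1}ds.$$

In an eigenbasis of $\Delta$, each diagonal entry of the integrand increases from $0$ to at most $\kappa$. So the Riemann sum with nodes $i/N$, $1\le i\le N$, is within $\kappa/N$ of $\Psi$. At $s=i/N$ the integrand equals $Y^{1/2}W_i^{-1}Y^{1/2}$, where $W_i=X+(N/i-1)Y\in[I,N\kappa I]$. By (16), the matrix

$$\widetilde\Psi=\frac1N\sum_{i=1}^N\vartheta(W_i)\,Y^{\frac12}\operatorname{adj}(W_i)Y^{\frac12}$$

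satisfies $\|\widetilde\Psi-\Psi\|\le2\kappa/N$.

For fixed $Y$, the entries of $\operatorname{adj}(W_i)$ are linear combinations of minors of $X$, by Laplace expansion. Also, $\vartheta(W_i)$ is a linear combination of the functions $e^{-q_X(z)}$. Therefore $\Delta-\Delta\widetilde\Psi\Delta=L_Yu(X)$ for a linear map $L_Y$. The error is at most $(2\kappa/N)\|\Delta\|_F^2\le\delta^2(X,Y)/(4\kappa^3)$. □

**Theorem 5.2.** *Let $|p|\le1$ and $\kappa\ge d\ge2$. Then $P_p$ has an exact convex formulation on $\mathcal D_\kappa$ in at most $\kappa^{126d}$ variables. Its minimizer is unique and has the entries of $P_p(\omega;\mathbb A)$ among its coordinates.*

*Proof.* With $u$ from Lemma 5.1, define

$$g_A(v)=\min\Big\{\int\ell_p(A,X)\,d\nu(X):\int u\,d\nu=v\Big\},$$

where $\nu$ ranges over probability measures on $\mathcal D_\kappa$ and $\min\emptyset=+\infty$. This function is convex, and finite values are attained by compactness.

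Let $Y=P_p(\omega;\mathbb A)$. The point mass at $Y$ shows that $\sum_jw_jg_{A_j}(u(Y))\le V_p(\omega;\mathbb A)$. Put $S_j=\phi_p'(\log(Y^{-1/2}A_jY^{-1/2}))$. Then $\sum_jw_jS_j=0$ by (6), and $\|S_j\|_F\le2\sqrt d\,\kappa\log\kappa\le2\kappa^2$. Lemmas 2.1 and 5.1 give

$$\ell_p(A_j,X)\ge\ell_p(A_j,Y)-\langle S_j,L_Yu(X)\rangle+\frac1{2\kappa}\delta^2(X,Y).$$

Integrate this against a measure $\nu_j$ attaining $g_{A_j}(v)$, and sum with weights $w_j$. The linear terms cancel, leaving

$$\sum_jw_jg_{A_j}(v)\ge V_p(\omega;\mathbb A)+\frac1{2\kappa}\sum_jw_j\int\delta^2(X,Y)\,d\nu_j(X).$$

So the minimum is $V_p(\omega;\mathbb A)$, and it is attained only at $v=u(Y)$. □

Theorems 4.1, 4.2 and 5.2 combine as follows.

**Corollary 5.3.** *There are absolute constants $c,C>0$ such that*

$$\kappa^{c\theta^2d}\le k_p(d,\kappa)\le\kappa^{126d}$$

*whenever $\theta=1-2|p|>0$, $d\ge C/\theta^2$ and $\kappa\ge d^{C/\theta}$. For $p=0$, this holds for all $d\ge4$ and $\kappa\ge d^C$.*

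## 6. The Cartan barycenter

We first treat the whole cone, using the packing argument of Danzer and Grünbaum [7].

**Proposition 6.1.** *Let $d\ge2$ and $\alpha\ge1$. The Cartan barycenter has no convex $\alpha$-formulation on $\mathbb P$ in finitely many variables.*

*Proof.* Suppose there is one in $k$ variables. Fix $N$ and put $A_i=X_{it}$, $1\le i\le N$, with $m=1$. Then $\delta^2(A_i,A_j)=8\operatorname{arsinh}^2(|i-j|t/2)$. For large $t$, these numbers lie in an interval $[r^2,2r^2]$ with $r>0$ whenever $i\ne j$.

Take points $u_i$ from Lemma 3.1 with $\eta<r^2/20$, and let $K$ be their convex hull. On $K_i=u_i+(K-u_i)/(10\alpha)\subset K$, convexity gives $g_{A_i}\le r^2/5+\eta<r^2/4$. By (8), the sets $K_i$ are disjoint. Comparing volumes in the affine hull of $K$ yields $N\le(10\alpha)^k$. Since $N$ is arbitrary, this is a contradiction. □

One might hope to avoid the lower bounds by keeping the minimizer and giving up the optimal value. The next theorem excludes this for regular encodings. Its proof begins with the argument known in statistics as Osband's principle; see [9]. We write $\mathcal D_\infty=\mathbb P$.

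**Theorem 6.2.** *Let $d\ge2$ and $1<\kappa\le\infty$, and let $\mathcal U$ be the interior of $\mathcal D_\kappa$. Let $u:\mathcal U\to\mathbb R^k$ be injective. Let $g_A:\mathbb R^k\to\mathbb R\cup\{+\infty\}$, $A\in\mathcal U$, be convex functions with $g_A\circ u\in C^1(\mathcal U)$. Suppose that $u(P_0(\omega;\mathbb A))$ is the unique minimizer of $\sum_jw_jg_{A_j}$ for all weights and all data in $\mathcal U$.*

*Then $P_0$ has an exact convex formulation on $\mathcal D_{\kappa^{1/3}}$ in $k+1$ variables. Consequently $\kappa<\infty$ and $k+1\ge k_0(d,\kappa^{1/3})$.*

*Proof.* The set $\mathcal M=\{X\in\mathcal U:\det X=1\}$ is a connected totally geodesic submanifold of dimension at least two. It contains the barycenters of its points. For $A\in\mathcal M$, consider the functions $f_A=g_A\circ u$ and $r_A=\frac12\delta^2(A,\cdot)$ on $\mathcal M$. We claim that

$$f_A=a\,r_A+b_A \tag{17}$$

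for constants $a>0$ and $b_A$.

Fix $Y\in\mathcal M$. If $\sum c_j\,dr_{A_j}(Y)=0$ with all $c_j>0$, then $Y$ is the corresponding barycenter, and so $\sum c_j\,df_{A_j}(Y)=0$. For each $A$ there is $A'\in\mathcal M$ with $dr_{A'}(Y)=-s\,dr_A(Y)$ for a small $s>0$, and then $df_{A'}(Y)=-s\,df_A(Y)$. The implication therefore holds for real coefficients $c_j$ as well. Hence there is a linear map $J_Y$ with $df_A(Y)=J_Y\,dr_A(Y)$ for all $A$.

Choose points $A_i$ such that the functions $x_i=r_{A_i}$ are coordinates near $Y$. In this chart, $df_A=\sum_i(\partial_ir_A)\,df_{A_i}$. Taking exterior derivatives in the sense of distributions gives

$$\sum_{i,j}(\partial_i\partial_jr_A)\,dx_j\wedge J\,dx_i=0, \tag{18}$$

which holds pointwise by continuity.

The coordinate Hessian of $r_A$ differs from its Riemannian Hessian by a term linear in $dr_A$. For small $H$, the two points $A=\exp_Y(\pm H)$ give opposite differentials at $Y$. By geodesic symmetry they give the same Riemannian Hessian $\mathcal H_H$. Adding the two instances of (18), we find that $J_Y\mathcal H_H$ is symmetric. Since $\mathcal H_0$ is the identity, $J_Y$ is symmetric and commutes with all these $\mathcal H_H$.

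Identify the tangent space at $Y$ with the traceless symmetric matrices by congruence. The Jacobi equation, whose curvature operator is $-\frac14[H,[H,\cdot]]$, gives the standard formula for $\mathcal H_H$. In an eigenbasis of $H$ with eigenvalues $h_i$, it multiplies the $(i,j)$ entry by $\frac{h_i-h_j}2\coth\frac{h_i-h_j}2$, read as $1$ if $h_i=h_j$.

Take $H$ to be a small nonzero multiple of $zz^T-I/d$, where $|z|=1$. It follows that $J_Y$ preserves the space $E_z=\{yz^T+zy^T:y\perp z\}$. For orthonormal $y,z$, the intersection $E_y\cap E_z$ is spanned by $yz^T+zy^T$, so this matrix is an eigenvector of $J_Y$. These matrices form a connected spanning set. Therefore $J_Y$ is a scalar $a(Y)$.

On a coordinate cube we now have $df_{A_i}=a\,dx_i$. So $f_{A_i}$, and hence $a$, depends only on $x_i$. Using $i=1$ and $i=2$, we see that $a$ is locally constant, and thus constant. It is positive because $A$ is the unique minimizer of $f_A$. This proves (17).

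For $A\in\mathcal D_{\kappa^{1/3}}$, the matrix $\widehat A=(\det A)^{-1/d}A$ lies in $\mathcal M$. Moreover,

$$\delta^2(A,X)=\delta^2(\widehat A,\widehat X)+\tfrac1d(\log\det A-\log\det X)^2.$$

By (17), the convex functions

$$(v,s)\longmapsto\tfrac2a\big(g_{\widehat A}(v)-b_{\widehat A}\big)+\tfrac1d(s-\log\det A)^2$$

form an exact formulation. The last assertion follows from Proposition 6.1 and the definition of $k_0$. □

In particular, let $d\ge2$. No family of $C^1$ summands $\operatorname{tr}F(A,X)$ that is convex in some fixed global coordinates on $\mathbb P$ has the Cartan barycenter as its unique minimizer for all data.

Theorem 4.1 also limits representations of $(\mathbb P,\delta)$ by vectors.

**Corollary 6.3.** *Let $c,C$ be as in Theorem 4.1, and let $L\ge1$, $d\ge4CL^2$ and $\kappa\ge d^C$. Suppose that a map $\iota$ from $\mathcal D_\kappa$ into a $k$-dimensional normed space satisfies $\delta(A,B)\le\|\iota A-\iota B\|\le L\delta(A,B)$. Then $k\ge\kappa^{cd/(4L^2)}$.*

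*Proof.* Put $g_A(u)=4\|u-\iota A\|^2$. For every $u$,

$$V_0(\omega;\mathbb A)\le\sum_{i,j}w_iw_j\delta^2(A_i,A_j)\le\sum_jw_jg_{A_j}(u).$$

At $u=\iota(P_0(\omega;\mathbb A))$, the right side is at most $4L^2V_0(\omega;\mathbb A)$. Apply Theorem 4.1 with $\alpha=4L^2$. □

## 7. Concluding remarks and future work

We have located the threshold for convex formulations of the form (3) within the family of power means. For $\frac12\le|p|\le1$, no additional variables are needed. For fixed $|p|<\frac12$, in the range of Corollary 5.3, the number of variables must be $\kappa^{\Theta(d)}$.

Several questions remain. We have not optimized the constants, and we do not know the optimal dependence of the exponent on $\theta$ and $\alpha$. The growth of $k_0(d,\kappa)$ for $d=2,3$ is not determined here, and neither is the case of small dimension when $0<|p|<\frac12$.

It would also be interesting to study programs with coupling constraints. By Yamazaki's inequality [17], the Cartan barycenter is the largest $X$ with $\sum_jw_jX^{1/2}\log(X^{-1/2}A_jX^{-1/2})X^{1/2}\ge0$. This is a convex constraint involving all the data at once. The resulting program is not of the form (3), and its value is not the minimum in (1). We do not know whether a small number of such constraints can reproduce that minimum.

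## References

[1] A. Afham, *Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size*, Preprint arXiv:2609.03762, 2026.

[2] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme, *Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent*, Adv. Neural Inf. Process. Syst. **34** (2021); corrected version arXiv:2106.08502.

[3] T. Ando and F. Hiai, *Log majorization and complementary Golden–Thompson type inequalities*, Linear Algebra Appl. **197/198** (1994), 113–131.

[4] R. Bhatia, T. Jain, and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math. **37** (2019), 165–191.

[5] E. Challis and D. Barber, *Gaussian Kullback–Leibler approximate inference*, J. Mach. Learn. Res. **14** (2013), 2239–2286.

[6] C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, Proc. Conference on Learning Theory, 2022.

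[7] L. Danzer and B. Grünbaum, *Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee*, Math. Z. **79** (1962), 95–99.

[8] J. Finocchiaro, R. Frongillo, and B. Waggoner, *Embedding dimension of polyhedral losses*, Proc. Conference on Learning Theory, 2020.

[9] T. Fissler and J. F. Ziegel, *Higher order elicitability and Osband's principle*, Ann. Statist. **44** (2016), 1680–1707.

[10] L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, Adv. Neural Inf. Process. Syst. **34** (2021).

[11] S. Kum and S. Yun, *Gradient projection methods for the $n$-coupling problem*, J. Korean Math. Soc. **56** (2019), no. 4, 1001–1016.

[12] Y. Lim and M. Pálfia, *Matrix power means and the Karcher mean*, J. Funct. Anal. **262** (2012), 1498–1514.

[13] H. G. Ramaswamy and S. Agarwal, *Convex calibration dimension for multiclass loss matrices*, J. Mach. Learn. Res. **17** (2016).

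[14] A. A. Sherstov, *The pattern matrix method*, SIAM J. Comput. **40** (2011), 1969–2000.

[15] A. A. Sherstov and A. A. Storozhenko, *The communication complexity of approximating matrix rank*, Proc. IEEE Symposium on Foundations of Computer Science, 2024.

[16] S. Sra, *The $p$-Bures–Wasserstein distance via $3\times3$ block matrices (with application to $p$-Bures–Wasserstein barycenters)*, Preprint arXiv:2610.15889, 2026.

[17] T. Yamazaki, *The Riemannian mean and matrix inequalities related to the Ando–Hiai inequality and chaotic order*, Oper. Matrices **6** (2012), 577–588.

[18] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441–466.

[19] H. Zhang and S. Sra, *First-order methods for geodesically convex optimization*, Proc. Conference on Learning Theory, 2016.

[20] T. Zhang, *A majorization-minimization algorithm for computing the Karcher mean of positive definite matrices*, SIAM J. Matrix Anal. Appl. **38** (2017), 387–400.
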